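# The Sharp Radius for Distributionally Robust Bootstrap Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression estimate can be passed to a constrained optimization problem together with a Wasserstein ball around $k$ bootstrap replicates. The resulting decision is safe if the ball contains the sampling distribution of the estimator. We determine how large the ball must be. The squared distance between the two distributions equals the squared estimation error plus an explicit function of $k$ and the design spectrum, up to a remainder that we bound in finite samples under a fourth moment condition. In high dimension, the number of replicates affects the radius by a factor of at most $\sqrt3$. For designs with leverages of order $p/n$, we obtain a data-driven radius with asymptotically exact coverage when $p=o(n^{2/3})$ and $k\to\infty$ at any speed. The exponent $2/3$ is sharp for this radius.

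## 1. Introduction

When one layer of a system estimates a parameter and the next layer optimizes against it, the second layer needs to know how wrong the estimate may be. A Wasserstein ball is a convenient way to pass on this information, because many robust problems over such balls are convex programs [2]. Much then rests on the radius. A small ball permits unsafe decisions, and a large one wastes performance.

Summers and Kamgarpour [1] proposed centering the ball at $k$ residual bootstrap replicates of a least squares estimator with $p$ parameters and $n$ observations. Their main theorem gives a sufficient radius for errors with tails lighter than Gaussian. That radius contains a term of order $k^{-1/\max(p,2)}$, and they note that it is hard to compute and may be far too large. The ingredients of such a bound have been studied separately. Wasserstein analysis of the residual bootstrap goes back to [3, 4]; see also [5]. Rates for empirical measures are given in [6, 7]. Following Bonis [8], Fang, Su, Wang and Wang [9] recently proved a Wasserstein central limit theorem that matches the lower bound of Zhai [10]. Joining these results by the triangle inequality does not identify the radius. The dependence on $k$ is then known only up to constants. Moreover, even the optimal Gaussian approximation error exceeds the random fluctuation of the distance once $p\gg\sqrt n$, a barrier already present in [4].

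The contributions of this paper are:

1. We give a two-sided finite-sample expansion of the distance studied in [1], for every design spectrum and every $k\ge2$, under a fourth moment condition. It yields a radius with the sharp leading constant in high dimension.
2. We give a radius that is computable from the data and has asymptotically exact coverage. For leverages of order $p/n$ it requires $k\to\infty$ and $p=o(n^{2/3})$. For sub-Gaussian errors, $p\ln k=o(n)$ may replace the last condition.
3. We show that the coverage of this radius can tend to zero when $p\gg n^{2/3}$.
4. We prove two transport estimates behind these results. The first finds the matching cost of a Gaussian sample with arbitrary covariance, with an error smaller than the usual fluctuation scale. The second shows that departures from Gaussianity affect this cost only quadratically.

Section 2 sets up the problem and Section 3 states the bounds. Section 4 gives the safety guarantee, Section 5 works through an example, and Section 6 concludes. The main proofs are in the Appendix.

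## 2. The Interface Between Regression and Optimization

### 2.1. The Regression Layer

Let $y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is fixed and has rank $p$.

**Assumption 1.** The errors $\varepsilon_i$ are iid with law $F$, mean zero, variance $\sigma^2>0$, and $\mathbf E\varepsilon_i^4\le\kappa\sigma^4$.

Some statements use a second condition, which is implied by the tail assumption of [1].

**Assumption 2.** $\mathbf E e^{t\varepsilon_i}\le e^{K^2\sigma^2t^2/2}$ for all real $t$.

The estimator is $\hat\beta=Ay$, where $A=(X^TX)^{-1}X^T$, and its law is $\Phi(F)$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma=AA^T=(X^TX)^{-1}$, let $\Pi=XA$, and put
$$T=\operatorname{tr}\Sigma,\qquad V=\|\Sigma\|_F,\qquad h=\max_i\Pi_{ii}.$$
Then $V\le T\le\sqrt p\,V$ and $p/n\le h\le1$. We write $|\cdot|$ for the Euclidean norm and $d_q$ for the associated $q$-Wasserstein distance.

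### 2.2. The Bootstrap Ambiguity Set

Let $\hat F_n$ be the empirical law of the residuals $\hat\varepsilon=y-X\hat\beta$ after centering, and let $\hat s^2=|\hat\varepsilon|^2/(n-p)$. Draw independent vectors $\varepsilon^{*1},\dots,\varepsilon^{*k}$ with iid entries from $\hat F_n$. The replicates are $\hat\beta^{*i}=\hat\beta+A\varepsilon^{*i}$, and their empirical law is $\Phi_k^*(\hat F_n)$. The ambiguity set $\mathcal P_\epsilon$ is the $d_1$-ball of radius $\epsilon$ around this law. It contains $\Phi(F)$ exactly when $\epsilon$ is at least
$$R:=d_1\big(\Phi(F),\Phi_k^*(\hat F_n)\big).$$

### 2.3. The Optimization Layer

Given constraint functions $c_j(x,b)$ that are affine in $b$, a risk measure $\mathcal R$, and limits $\Delta_j$, the problem in [1] has the form
$$\text{minimize } f(x)\quad\text{subject to}\quad \sup_{\mathbb Q\in\mathcal P_\epsilon}\mathcal R_{b\sim\mathbb Q}\big(c_j(x,b)\big)\le\Delta_j\ \text{ for all } j. \tag{1}$$

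### 2.4. The Cost of Finitely Many Replicates

Let $\iota(r)=-\frac12\ln(1-r^2)$, and define
$$D(\rho)=\min\Big\{2\sum_j\lambda_j(1-r_j):\ r_j\in[0,1),\ \sum_j\iota(r_j)\le\rho\Big\}.$$
This is a convex program. For $\rho>0$ its solution is determined by one multiplier $\theta>0$ through
$$\lambda_j(1-r_j^2)=\theta r_j,\qquad \sum_j\iota(r_j)=\rho, \tag{2}$$
so it can be found by bisection.

The function $D$ is known. It is the Gaussian distortion-rate function when the output must have the law of the source [11, 13], and it is also an information-constrained transport cost [12]. Its links with random codebooks in [11, 14] concern many independent copies of a fixed source. Here we need one copy of an arbitrary spectrum, non-Gaussian errors, and second-order accuracy. Set
$$M(t)=(1-t)^2T+tD(\ln k),\qquad a=\sqrt{1-p/n},\qquad M_k=M(a).$$
The factor $a$ accounts for the shrinkage of residuals. We always have $0\le M_k\le(2-p/n)T$.

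## 3. Sharp Finite-Sample Bounds for the Bootstrap Wasserstein Distance

The error terms are measured by
$$\eta=\omega_k+\sqrt h+\chi,\qquad \omega_k=\frac{\ln(2+\ln k)}{\sqrt{\ln k}},\qquad \chi=\frac{hT}{V}\le h\sqrt p .$$
Under Assumption 2 we may instead take $\chi=\min\{hT/V,\ \sqrt{h\ln k}\}$. Throughout, $C$ denotes constants that depend only on $\kappa$, and also on $K$ when Assumption 2 is used.

**Theorem 1 (Sharp Radius for Bootstrap Regression).** *Suppose Assumption 1 holds, $p\le n/2$ and $k\ge2$. Let $\delta\in(0,1)$.*

*(a) The distance satisfies*
$$\mathbf E\Big|R^2-|\hat\beta-\beta|^2-\sigma^2M_k\Big|\le C\sigma^2V\eta .$$

*(b) Under Assumption 2, with $\ell=\ln(e/\delta)$, we have $P(R\ge\epsilon)\le\delta$ whenever*
$$\epsilon^2\ge\sigma^2\Big[T+M_k+C\big(V\sqrt\ell+\lambda_1\ell+V\eta\,\ell^4\big)\Big].$$

*(c) Let $Q_\delta$ be the $(1-\delta)$-quantile of $\sum_j\lambda_jg_j^2$, where the $g_j$ are iid standard normal, and let*
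$$\hat\epsilon_\delta=\hat s\,\sqrt{Q_\delta+M_k}.$$
*Then $|P(R\ge\hat\epsilon_\delta)-\delta|\le C\eta^{1/7}$. The same holds with $\sigma$ in place of $\hat s$.*

The proof is given in the Appendix and uses no result of [1].

**Remark (comparison with [1]).** Fix $\delta$. Since $V\eta\le CT$, the radius in (b) is $O(\sigma\sqrt T)$ for every $k\geq 2$ and every design with $p\le n/2$. The radius in [1] contains the term $\sigma\sqrt{(p+1)\lambda_1}$, which is at least $\sigma\sqrt T$ and can be larger by a factor of order $\sqrt p$. It also contains a term of order $k^{-1/\max(p,2)}$. For fixed $p$ and $\lambda_1\asymp1/n$, that term is not of order $n^{-1/2}$ until $k\gtrsim n^{\max(p,2)/2}$. In (b), two replicates suffice.

**Remark (optimality).** The variable $|\hat\beta-\beta|^2$ has mean $\sigma^2T$ and standard deviation at most $C\sigma^2V$. By (a),
$$R^2/\big(\sigma^2(T+M_k)\big)\to1\quad\text{in probability}$$
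whenever $V/T\to0$ and $h\to0$. The leading term in (b) therefore cannot be lowered for any error law in this regime. Under Assumption 2, the same limit holds with no leverage condition if $\ln k=o(T^2/V^2)$. Part (c) gives a finer lower bound: every deterministic radius with failure probability at most $\delta$ exceeds $\sigma\sqrt{Q_{\delta'}+M_k}$ for all $\delta'\in(\delta+C\eta^{1/7},1)$.

If $h=O(p/n)$ and $k\to\infty$, then $\eta\to0$ when $p=o(n^{2/3})$. Under Assumption 2 it also tends to zero when $p\ln k=o(n)$. Without a restriction on $k$, the exponent $2/3$ cannot be raised.

**Theorem 2 (Sharp Dimension Threshold).** *Let the columns of $X$ be the indicators of $p$ groups of even size $m=n/p$, and let the errors be uniform on $\{-1,1\}$. Suppose $p/n\to0$, $p/n^{2/3}\to\infty$ and $k\ge m^p$. Then $P(R\ge\hat\epsilon_\delta)\to1$ for every fixed $\delta\in(0,1)$.*

The radius $\hat\epsilon_\delta$ contains no unknown constant, but its coverage is only approximate, and $\omega_k$ decreases slowly. We do not claim that the powers $\ell^4$ and $\eta^{1/7}$ are optimal. The following elementary bound gives a strict guarantee with explicit constants. It is sharp to first order when $k\to\infty$ and $\ln k=o(T^2/V^2)$, under the conditions of the last remark.

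**Proposition 1.** *Under Assumption 1, let $p\le n$ and $k\ge1$. Let $\bar\beta^*$ be the mean of the replicates and $z=\sigma\big(T+V\sqrt{(\kappa+1)/\delta}\big)^{1/2}$. Then $P(R>\epsilon)\le\delta$ for*
$$\epsilon^2=\big(z+|\bar\beta^*-\hat\beta|\big)^2+\sigma^2T+\frac1k\sum_i|\hat\beta^{*i}-\bar\beta^*|^2 .$$

*Proof.* The independent coupling gives $R^2\le|\bar\beta^*-\beta|^2+\sigma^2T+\frac1k\sum_i|\hat\beta^{*i}-\bar\beta^*|^2$. With $G=A^TA$, the variance of $|\hat\beta-\beta|^2$ is $2\sigma^4V^2+(\mathbf E\varepsilon_1^4-3\sigma^4)\sum_iG_{ii}^2\le(\kappa+1)\sigma^4V^2$. Chebyshev's inequality gives $P(|\hat\beta-\beta|>z)\le\delta$. ∎

## 4. Safety Guarantee and Tractability

The argument of [1] turns any coverage bound into a safety bound.

**Corollary 1 (Out-of-Sample Safety).** *Choose $\epsilon$ by Theorem 1(b) or Proposition 1. With probability at least $1-\delta$, every feasible point $x$ of (1) satisfies*
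$$\mathcal R_{b\sim\Phi(F)}\big(c_j(x,b)\big)\le\Delta_j\quad\text{for all }j.$$
*If $\mathcal R$ is the expectation, this says $c_j(x,\beta)\le\Delta_j$. For $\epsilon=\hat\epsilon_\delta$, the same holds with probability at least $1-\delta-C\eta^{1/7}$.*

*Proof.* On the event $R\le\epsilon$, the supremum in (1) includes $\Phi(F)$, whose mean is $\beta$. ∎

Only the radius has changed, so the finite convex reformulations of [2] apply as before.

## 5. An Example

Let $\Sigma=\lambda I$. Then all $r_j$ in (2) with $\rho=\ln k$ equal $\sqrt{1-k^{-2/p}}$, and
$$\hat\epsilon_\delta^2=\hat s^2\lambda\Big[\chi^2_{p,1-\delta}+p\Big(1+a^2-2a\sqrt{1-k^{-2/p}}\Big)\Big],$$
where $\chi^2_{p,1-\delta}$ is a chi-square quantile. Suppose $p\to\infty$, $h\to0$ and $(\ln k)/p\to c\in[0,\infty]$. Theorem 1(a) gives
$$\frac{R^2}{\sigma^2T}\to3-2\sqrt{1-e^{-2c}}\quad\text{in probability}.$$
Thus the radius falls from $\sqrt3\,\sigma\sqrt T$ to $\sigma\sqrt T$ as $k$ passes through the exponential scale.

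For comparison, the squared distance from $\Phi(F)$ to the point mass at $\hat\beta$ is $(2+o_P(1))\sigma^2T$. Indeed, the squared distance between two independent copies of $\hat\beta$ has mean $2\sigma^2T$ and variance $O(\sigma^4V^2)$. So the bootstrap center is closer to $\Phi(F)$ than the point estimate when $c>\frac12\ln\frac43$, and farther away when $c<\frac12\ln\frac43$.

## 6. Conclusions

We identified the radius that a bootstrap Wasserstein ball needs in order to contain the law of the least squares estimator. Estimation error and resampling error add in squares, and the resampling error is given by a convex program in the design spectrum. This leads to a finite-sample radius with the sharp leading constant, and to a data-driven radius whose coverage is asymptotically exact beyond the range $p=o(\sqrt n)$.

## Appendix

We prove Theorems 1 and 2. By scaling, take $\sigma=1$. Write $\gamma=N(0,\Sigma)$, write $\|\cdot\|_q$ for $L^q$ norms, and write $\mathbf E^*$ for expectation given $y$. We use the following central limit theorem.

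**Theorem 3 (inequality (1.3) of [9]).** *Let $U_1,\dots,U_n$ be independent centered random vectors whose sum has law $\mu$ and covariance $\Sigma\succ0$. Let $\tilde U_i$ be the difference of two independent copies of $U_i$. Then*
$$d_2(\mu,N(0,\Sigma))^2\le2\sum_i\mathbf E\big[|\tilde U_i|^2\,\tilde U_i^T\Sigma^{-1}\tilde U_i\big].$$

For martingale differences $\xi_i$ and $q\ge2$, we have $\|\sum\xi_i\|_q^2\le(q-1)\sum\|\xi_i\|_q^2$ [17]. This extends to Euclidean vectors by pairing them with an independent standard Gaussian vector. If $x$ has iid centered entries, $H$ is any matrix and $G$ is symmetric, it follows that
$$\big\||Hx|\big\|_q\le\sqrt q\,\|x_1\|_q\|H\|_F,\qquad \|x^TGx-\mathbf Ex^TGx\|_q\le Cq\|x_1\|_{2q}^2\|G\|_F, \tag{3}$$
with $C$ absolute. For the second bound, use the differences $G_{ii}(x_i^2-\mathbf Ex_i^2)+2x_i\sum_{l<i}G_{il}x_l$.

Call a coupling of $\mu$ and $\nu$ **$k$-bounded** if it is dominated by $k\,\mu\otimes\nu$. Let $\nu_k$ be the empirical measure of $k$ iid draws from $\nu$. Every coupling of $\mu$ and $\nu_k$ is dominated by $k\,\mu\otimes\nu_k$. Averaging such couplings over the draws therefore gives a $k$-bounded coupling of $\mu$ and $\nu$. Optimal couplings are always chosen measurably in the draws.

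We begin with the function $\Gamma(\rho)=T-D(\rho)/2=\sum_j\lambda_jr_j$.

**Lemma 1.** *The function $\Gamma$ is concave, $\Gamma(0)=0$, and $\Gamma(\rho)\le V\sqrt{2\rho}$. The multiplier in (2) satisfies $\theta\le V\sqrt{2/\rho}$. If $D'$ is defined from the compression of $\Sigma$ to a hyperplane, with $D'=0$ when $p=1$, then $D'(\ln k)\ge D(\ln k)-CV\omega_k$.*

*Proof.* Concavity follows from the convexity of $\iota$. The upper bound follows from $r^2\le2\iota(r)$ and Cauchy–Schwarz. Each $r_j$ maximizes $\lambda_jr-\theta\iota(r)$, which vanishes at $r=0$. Hence $\theta\rho\le\Gamma(\rho)$, which bounds $\theta$.

Now let $\rho=\ln k$ and $\psi(\lambda)=\min_r\{\lambda(1-r)+\theta\iota(r)\}$, a nondecreasing function. Then
$$D(\rho)/2=\sum_j\psi(\lambda_j)-\theta\rho,\qquad D'(\rho)/2\ge\sum_j\psi(\lambda_j')-\theta\rho,$$
where the compressed eigenvalues satisfy $\lambda'_j\ge\lambda_{j+1}$ by interlacing. So $D(\rho)-D'(\rho)\le2\psi(\lambda_1)\le2\psi(V)$. Choosing $1-r=\theta/(\theta+V)$ gives $\psi(V)\le\theta+\frac\theta2\ln(1+V/\theta)$. This bound increases with $\theta$, so it is at most $CV\omega_k$. ∎

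Next we bound the Gaussian matching cost. With fixed correlations $r_j$, the logarithm of the coupling density can fluctuate on the scale $\sqrt{\ln k}$, which is too large for our purpose. We choose the correlations by feedback, spreading each fluctuation over the remaining coordinates. This device is modeled on self-adjusting controls in revenue management [16]. The last step is a version of the likelihood encoder [15].

**Lemma 2.** *Let $\gamma_k$ be the empirical measure of $k\ge2$ iid draws from $\gamma$. Then $\mathbf E\,d_2(\gamma,\gamma_k)^2\le D(\ln k)+CV\omega_k$, with $C$ absolute.*

*Proof.* Let $\rho=\ln k$. If $\rho$ is bounded by an absolute constant, the independent coupling and Lemma 1 suffice. So assume $\rho$ is large, set $b=1024\ln\rho\le\rho/2$, and let $r_j,\theta$ solve (2) at the rate $\rho-b$. For $0\le j\le p$ put $v_j=b+\sum_{l>j}r_l^2$. Since $v_{l-1}-v_l=r_l^2$ and $v_{l-1}\le2v_l$,
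$$\sum_{l\le j}\frac{r_l^2}{v_l^2}\le\frac2{v_j},\qquad \sum_j\frac{r_j^2}{v_{j-1}}\le\ln\frac{v_0}{v_p}\le\ln(1+2\rho). \tag{4}$$

*Step 1: the coupling.* Set $u_0=0$. At step $j$, let $\bar u_{j-1}$ be $u_{j-1}$ clipped to $[-\frac14,\frac14]$, and define $s_j\in[0,1)$ by
$$\iota(s_j)=\iota(r_j)+\bar u_{j-1}r_j^2 .$$
Given the past, draw a standard normal pair $(x_j,x'_j)$ with correlation $s_j$. Its log-density relative to an independent pair is
$$\iota(s_j)+\frac{2s_jx_jx_j'-s_j^2(x_j^2+x_j'^2)}{2(1-s_j^2)}=\iota(s_j)+\zeta_j,\qquad \zeta_j=\frac{s_j}2(g_{j,+}^2-g_{j,-}^2). \tag{5}$$
Here $g_{j,\pm}=(x_j\pm x'_j)/\sqrt{2(1\pm s_j)}$ are independent standard normals given the past. Set $u_j=u_{j-1}-\zeta_j/v_j$, so that $(u_j)$ is a martingale.

In the eigenbasis of $\Sigma$, let $Z=(\sqrt{\lambda_j}x_j)_j$ and $Z'=(\sqrt{\lambda_j}x_j')_j$. Both have law $\gamma$. Let $\pi$ be their joint law and $\varphi$ its density relative to $\gamma\otimes\gamma$.

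*Step 2: its correlation.* Dropping indices, $s^2=1-(1-r^2)e^{-2\bar ur^2}$, so $|s^2-r^2|\le3|\bar u|r^2(1-r^2)$. Hence
$$s^2\le2r^2,\qquad 1-s^2\ge(1-r^2)/4,\qquad |s-r|\le3|\bar u|r(1-r^2).$$
Since $\iota''(t)\le2/(1-t^2)^2$ and $\theta\iota'(r_j)=\lambda_j$, Taylor's theorem gives
$$\lambda_j(s_j-r_j)\ge\theta r_j^2(\bar u_{j-1}-144\bar u_{j-1}^2).$$
We have $\mathbf Eu_j=0$ and $|u_j-\bar u_j|\le u_j^2$. Also $\mathbf E\zeta_j^2=\mathbf Es_j^2\le2r_j^2$, so $\mathbf Eu_j^2\le4/v_j$ by (4). Summing over $j$ and using (4) and Lemma 1,
$$\mathbf E\langle Z,Z'\rangle\ge\Gamma(\rho-b)-C\theta\ln\rho\ge(1-b/\rho)\Gamma(\rho)-C\theta\ln\rho\ge\Gamma(\rho)-CV\omega_k. \tag{6}$$

*Step 3: its density.* For $|t|\le\frac12$, the conditional expectation of $e^{t\zeta_j}$ is $(1-t^2s_j^2)^{-1/2}\le e^{2t^2r_j^2}$. By (4), $\mathbf Ee^{\pm tu_p}\le e^{4t^2/b}$ for $t=b/32$. By Doob's inequality, the event $\mathcal G=\{\max_j|u_j|\le\frac14\}$ fails with probability at most $2e^{-b/256}=2\rho^{-4}$.

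On $\mathcal G$ there is no clipping, and $u_{j-1}r_j^2+\zeta_j=u_{j-1}v_{j-1}-u_jv_j$. The sum of (5) over $j$ therefore telescopes:
$$\ln\varphi=\rho-b-bu_p\le\rho-3b/4 .$$
In particular, $\varphi_0:=\varphi1_{\mathcal G}\le k\rho^{-8}$.

*Step 4: passage to the sample.* Let $Z'_1,\dots,Z'_k$ be the atoms of $\gamma_k$, and let $\bar\varphi(z)=\frac1k\sum_i\varphi_0(z,Z'_i)$. The measure
$$\frac1k\sum_i\frac{\varphi_0(z,Z_i')}{\max\{1,\bar\varphi(z)\}}\,\gamma(dz)\,\delta_{Z_i'}(dz') \tag{7}$$
has marginals dominated by $\gamma$ and $\gamma_k$. Complete it to a coupling by adding the normalized product of the unused marginals. Let $\tilde\pi$ be the average of this coupling over the sample, and let $\pi_0$ be the average of (7). Then $\pi_0\le\pi$ and $\pi_0\le\tilde\pi$.

For fixed $z$, the variable $\bar\varphi(z)$ has mean at most $1$ and variance at most $\rho^{-8}$. So the mass of $\pi_0$ is
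$$\pi(\mathcal G)-\mathbf E\int(\bar\varphi-1)_+\,d\gamma\ge1-3\rho^{-4}.$$

The function $\langle z,z'\rangle$ has $L^2$ norm at most $CV\rho$ under both $\pi$ and $\tilde\pi$. Under $\pi$, it is the sum of $\sum_j\lambda_js_j\in[0,2V\sqrt\rho]$ and a martingale of variance at most $2V^2$. Under $\tilde\pi$, $k$-boundedness gives
$$\int e^{|\langle z,z'\rangle|/(2V)}d\tilde\pi\le2k\prod_j\big(1-\lambda_j^2/(4V^2)\big)^{-1/2}\le3k .$$
By Cauchy–Schwarz applied to $\pi-\pi_0$ and $\tilde\pi-\pi_0$, the two means of $\langle z,z'\rangle$ differ by at most $CV/\rho$. Finally, $\mathbf Ed_2(\gamma,\gamma_k)^2\le2T-2\int\langle z,z'\rangle d\tilde\pi$, and (6) completes the proof. ∎

From now on, $r_j$ and $\theta$ solve (2) with $\rho=\ln k$, and $D=D(\ln k)$. Thus $\theta\le CV\omega_k$. Let $\mathsf r$ be the matrix $\operatorname{diag}(r_j)$ in the eigenbasis of $\Sigma$, and put
$$B(x,x')=2\langle x,x'\rangle-\langle x,\mathsf rx\rangle-\langle x',\mathsf rx'\rangle .$$
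If $S$ and $Y$ are centered with covariance $\Sigma$, then under any coupling
$$\mathbf E|S-Y|^2=D-\mathbf EB(S,Y). \tag{8}$$
The next lemma shows that Gaussian approximation errors enter only through their squares. This is what takes us past $p=o(\sqrt n)$.

**Lemma 3.** *Let $Z,Z'\sim\gamma$, and suppose the joint law of the pairs $(S,Z)$ and $(Y,Z')$ is a $k$-bounded coupling of their laws. Let $w=|S-Z|^2+|Y-Z'|^2$. There are $U_\pm\ge0$ with $\mathbf EU_\pm\le1$ such that*
$$2B(Z,Z')-4w-2\theta U_-\le B(S,Y)\le4w+2\theta U_+ .$$

*Proof.* Put $e=S-Z$, $e'=Y-Z'$ and $\Lambda=\langle e,Z'-\mathsf rZ\rangle+\langle e',Z-\mathsf rZ'\rangle$. Then
$$B(S,Y)=B(Z,Z')+2\Lambda+B(e,e'),\qquad |B(e,e')|\le2w .$$
Define $U_\pm=\exp\{(B(Z,Z')\pm2\Lambda-2w)/(2\theta)\}$. Both inequalities follow from $x\le e^x$, so it remains to bound $\mathbf EU_\pm$.

By (2) and (5), $k\exp\{B/(2\theta)\}$ is the density, relative to $\gamma\otimes\gamma$, of the Gaussian coupling with correlations $r_j$. Let $\mathbb Q$ be the product of the laws of the two pairs, weighted by this density evaluated at $(Z,Z')$. By $k$-boundedness, $\mathbf EU_\pm\le\mathbf E_{\mathbb Q}e^{(\pm\Lambda-w)/\theta}$.

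Under $\mathbb Q$, given $(S,Z)$, the vector $Z'-\mathsf rZ$ is centered Gaussian with covariance $\Sigma(I-\mathsf r^2)=\theta\mathsf r\preceq\theta I$. Hence
$$\mathbf E_{\mathbb Q}\exp\Big\{\frac2\theta\big(\pm\langle e,Z'-\mathsf rZ\rangle-|e|^2\big)\Big\}\le1 .$$
The same holds with the pairs exchanged. Cauchy–Schwarz gives $\mathbf EU_\pm\le1$. ∎

Lower bounds for $d_1$ will come from a scalar inequality.

**Lemma 4.** *Suppose $N\ge0$ and $N^2\ge m+\zeta-u$, where $m>0$ is constant, $\mathbf E\zeta=0$ and $u\ge0$. Then $(\mathbf EN)^2\ge m-8\mathbf E\zeta^2/m-4\mathbf Eu$.*

*Proof.* By scaling, let $m=1$. We claim that $N\ge1+\zeta/2-4\zeta^2-2u$. If $\zeta\le-\frac12$, the right side is negative. Otherwise $N\ge\sqrt{1+\zeta}-u/\sqrt{1+\zeta}$ and $\sqrt{1+\zeta}\ge1+\zeta/2-\zeta^2/2$. Take expectations and use $x^2\ge2x-1$. ∎

We can now treat two different error laws.

**Proposition 2.** *Let $A$ be any matrix with $n$ columns and full row rank. Define $\Sigma=AA^T$, and define $T,V,D,M(\cdot),\chi$ from it, where $h\le1$ bounds the diagonal of $A^T\Sigma^{-1}A$. Let $\xi$ have iid entries with mean zero, variance one and fourth moment $\kappa'$. Let $\mu$ and $\nu$ be the laws of $A\varepsilon$ and $A\xi$. For $t\in[\frac12,2]$, let $\nu_k^t$ be the empirical measure of $tY_1,\dots,tY_k$, with $Y_i$ iid from $\nu$. Then*
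$$\mathbf E\,d_2(\mu,\nu_k^t)^2\le M(t)+C\kappa'V(\omega_k+\chi),$$
$$\big(\mathbf E\,d_1(\mu,\nu_k^t)\big)^2\ge M(t)-C\kappa'V\big(\omega_k+\chi+|1-t|\big).$$

*Proof.* First take $\chi=hT/V$. Apply Theorem 3 to the columns of $A$ multiplied by the entries of $\varepsilon$, and then of $\xi$. It gives a coupling $(S,Z)$ of $\mu,\gamma$ and a coupling $(Y,Z')$ of $\nu,\gamma$ with $\mathbf Ew\le C\kappa'hT$.

*Upper bound.* Draw iid copies $(Y_i,Z'_i)$ of the second pair. Given these, couple $Z\sim\gamma$ with a uniform index $J$ so that $(Z,Z'_J)$ attains $d_2(\gamma,\gamma_k)$. Draw $S$ from its conditional law given $Z$. Conditionally on the sample, $(S,tY_J)$ couples $\mu$ and $\nu_k^t$. Unconditionally, the law of $(S,Z),(Y_J,Z'_J)$ is $k$-bounded. By (8) and Lemmas 2 and 3,
$$\mathbf E|S-Y_J|^2-D\le2\big(\mathbf E|Z-Z_J'|^2-D\big)+4\mathbf Ew+2\theta\le C\kappa'(V\omega_k+hT).$$
The claim follows from $\mathbf E|S-tY_J|^2=(1-t)^2T+t\,\mathbf E|S-Y_J|^2$.

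*Lower bound.* Averaging optimal couplings gives a $k$-bounded coupling $(S,Y)$ of $\mu,\nu$ with $\mathbf E|S-tY|=\mathbf Ed_1(\mu,\nu^t_k)$. Draw $Z$ given $S$ and $Z'$ given $Y$, conditionally independently. The law of the two pairs is again $k$-bounded. By Lemma 3,
$$|S-Y|^2\ge D+\zeta_0-4w-2\theta U_+,\qquad \zeta_0=\langle S,(I-\mathsf r)S\rangle+\langle Y,(I-\mathsf r)Y\rangle-D .$$
Here $\mathbf E\zeta_0=0$. Since $\lambda_j(1-r_j)\le\theta$ by (2), inequality (3) gives
$$\mathbf E\zeta_0^2\le C\kappa'\sum_j\lambda_j^2(1-r_j)^2\le C\kappa'\theta D.$$
Next,
$$|S-tY|^2=t|S-Y|^2+(1-t)(|S|^2-t|Y|^2),$$
and by (3) the last term differs from $(1-t)^2T$ by at most $C\kappa'|1-t|V$ in $L^1$. Apply Lemma 4 with $m=M(t)\ge tD$ and $\zeta=t\zeta_0$, collecting the absolute values of the other errors in $u$. This proves the lower bound.

*The sub-Gaussian case.* It remains to prove both bounds with $\sqrt{h\ln k}$ in place of $\chi$ under Assumption 2. We may assume $T\ge2V\sqrt{2\ln k}$, since otherwise $hT\le3V\sqrt{h\ln k}$. Then $D\ge T$ by Lemma 1.

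Apply Theorem 3 to $\Sigma^{1/2}A$ instead of $A$. This gives couplings for which $e=S-Z$ and $e'=Y-Z'$ satisfy
$$\mathbf E|\Sigma^{1/2}e|^2+\mathbf E|\Sigma^{1/2}e'|^2\le C\kappa'hV^2 .$$
When the pairs are independent, the ratios $\langle S,e'\rangle/|\Sigma^{1/2}e'|$ and $\langle e,Z'\rangle/|\Sigma^{1/2}e|$, with $0/0=0$, have tails bounded by $2e^{-x^2/C}$. Under a $k$-bounded law their tails are bounded by $2ke^{-x^2/C}$, so their second moments are at most $C\ln k$. Since $\langle S,Y\rangle-\langle Z,Z'\rangle=\langle S,e'\rangle+\langle e,Z'\rangle$, Cauchy–Schwarz gives
$$\mathbf E\big|\langle S,Y\rangle-\langle Z,Z'\rangle\big|\le CV\sqrt{\kappa'h\ln k}. \tag{9}$$

Repeat both constructions with these couplings. The upper bound follows from (9) and Lemma 2. For the lower bound, Lemma 3 applied to $(Z,Z)$ and $(Z',Z')$ gives $B(Z,Z')\le2\theta U_+$. Hence
$$|S-Y|^2\ge D+\zeta_0-2\theta U_+-2\big|\langle S,Y\rangle-\langle Z,Z'\rangle\big|,$$
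where now $\zeta_0=|S|^2+|Y|^2-\langle Z,\mathsf rZ\rangle-\langle Z',\mathsf rZ'\rangle-D$. This variable is centered, and $\mathbf E\zeta_0^2/D\le C\kappa'V^2/T\le C\kappa'V\omega_k$. Lemma 4 applies as before. ∎

We return to the bootstrap. Let $\mu$ be the law of $A\varepsilon$, and let $S_0=\hat\beta-\beta$. Put $Y_i=A\varepsilon^{*i}$, with mean $\bar Y$ and empirical measure $\hat\nu_k$. Let $v=S_0/|S_0|$, or any fixed unit vector if $S_0=0$. A superscript $\perp$ denotes orthogonal projection of a vector or a law onto the hyperplane orthogonal to $v$. Define
$$W_-=d_1(\mu^\perp,\hat\nu_k^\perp)^2,\qquad W_+=d_2(\mu,\hat\nu_k)^2 .$$

**Lemma 5.** $\;W_-\le R^2-|S_0|^2-2\langle S_0,\bar Y\rangle\le W_+$.

*Proof.* Fix the data and the replicates. Then $R$ is the minimum of $\mathbf E|S_0+Y-S|$ over couplings of $S\sim\mu$ and $Y\sim\hat\nu_k$. The upper bound follows from $d_1\le d_2$ by expanding the square. For any coupling, Jensen's inequality for the norm on $\mathbb R^2$ gives
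$$\big(\mathbf E|S_0+Y-S|\big)^2\ge\big(|S_0|+\langle v,\bar Y\rangle\big)^2+\big(\mathbf E|Y^\perp-S^\perp|\big)^2 .$$
This implies the lower bound. ∎

Let $\hat m_q=(\int|x|^qd\hat F_n)^{1/q}$ and $\hat\sigma=\hat m_2$.

**Lemma 6.** *Let $q\ge2$ and $\tau=\|\varepsilon_1\|_{2q}<\infty$. Then*
$$\|\hat m_{2q}\|_{2q}\le\sqrt{2q}\,\tau,\qquad \|\hat\sigma-a\|_q\le Cq\tau^2/\sqrt n,$$
$$\|W_+-\mathbf E^*W_+\|_q+\|\langle S_0,\bar Y\rangle\|_q\le Cq^{5/2}\tau^2Vk^{-1/4}.$$

*Proof.* The centered residual vector is $H\varepsilon$, where $H=(I-\frac1n\mathbf 1\mathbf 1^T)(I-\Pi)$. This matrix has operator norm at most one, and $n-p-1\le\|H\|_F^2\le n-p$. Applying (3) to each row proves the first bound. If $H\neq0$, then
$$\big|\sqrt n\,\hat\sigma-\|H\|_F\big|\le\big||H\varepsilon|^2-\|H\|_F^2\big|\big/\|H\|_F ,$$
and if $H=0$ the left side vanishes. Inequality (3) and $\|H^TH\|_F\le\|H\|_F$ prove the second bound.

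For the third, write $W_+=T+\frac1k\sum_i|Y_i|^2-2\Psi$. Here
$$\Psi=\sup\frac1k\sum_i\big\langle\mathbf E[S\mid J=i],Y_i\big\rangle,$$
with the supremum over couplings of $S\sim\mu$ and a uniform index $J$. For every such coupling and every vector $x$,
$$|\langle\mathbf E[S\mid J=i],x\rangle|\le\big(k\,\mathbf E\langle S,x\rangle^4\big)^{1/4}\le Ck^{1/4}|A^Tx| .$$
So replacing $Y_i$ by an independent copy $Y_i'$ changes $\Psi$ by at most $Ck^{-3/4}|A^T(Y_i-Y_i')|$.

Condition on $y$, and apply the martingale inequality over the $k$ replicates together with (3) and $\|A^TA\|_F=V$. After centering, the conditional $L^q$ norms of $\Psi$, $\frac1k\sum_i|Y_i|^2$ and $\langle S_0,\bar Y\rangle$ are at most
$$Cq\,\hat m_qVk^{-1/4},\qquad Cq^{3/2}\hat m_{2q}^2Vk^{-1/2},\qquad \sqrt q\,\hat m_q|A^TS_0|k^{-1/2},$$
respectively. Now integrate over $y$, using the first bound and $\||A^TS_0|\|_{2q}\le\sqrt{2q}\,\tau V$. ∎

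We now combine these estimates.

**Proof of Theorem 1.** Put
$$\Xi=(1+\hat m_4^4)V\eta+T\big(|\hat\sigma-a|+|\hat\sigma-a|^2\big).$$
We first show that
$$\mathbf E^*W_+\le M_k+C\Xi,\qquad \mathbf E^*W_-\ge M_k-C\Xi . \tag{10}$$

Suppose $\hat\sigma\notin[\frac12,2]$. Since $a\in[2^{-1/2},1]$, we have $1+\hat\sigma^2\le C(\hat\sigma-a)^2$. Then (10) follows from $\mathbf E^*W_+\le(1+\hat\sigma^2)T$, $W_-\ge0$ and $0\le M_k\le2T$.

Suppose $\hat\sigma\in[\frac12,2]$. Conditionally on $y$, apply Proposition 2 with $t=\hat\sigma$ and $\xi=\varepsilon^{*1}/\hat\sigma$, so that $\kappa'\le16\hat m_4^4$. Since $|M(\hat\sigma)-M_k|\le CT|\hat\sigma-a|$, the first bound follows.

For the second bound, apply Proposition 2 to $A$ followed by projection onto the hyperplane orthogonal to $v$, which is fixed given $y$. The row space of this matrix lies in that of $A$, so $h$ still bounds its leverages. Its values of $T$ and $V$ are no larger than before, and its trace is at least $T-V$. By Lemma 1, its function $M'$ satisfies
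$$M'(t)\ge M(t)-(1-t)^2V-CV\omega_k .$$
When $p=1$, this inequality holds with $M'=0=W_-$ and the proposition is not needed. Finally, $|1-\hat\sigma|\le p/n+|\hat\sigma-a|\le\sqrt h+|\hat\sigma-a|$. With Jensen's inequality, this proves (10).

*(a)* We have $T/\sqrt n\le V\sqrt{p/n}\le V\sqrt h$. So Lemma 6 with $q=2$ gives $\mathbf E\Xi\le CV\eta$. Let $W=R^2-|S_0|^2-2\langle S_0,\bar Y\rangle$. By Lemma 5 and (10),
$$\mathbf E|W-M_k|=2\mathbf E(W-M_k)_+-\mathbf E(W-M_k)\le2\mathbf E|W_+-\mathbf E^*W_+|+C\,\mathbf E\Xi .$$
Lemma 6 and $k^{-1/4}\le C\omega_k$ prove (a).

*(b)* Under Assumption 2, $\|\varepsilon_1\|_q\le C\sqrt q$. Lemma 6, applied at $q$ and $2q$, and the inequality $\hat m_4\le\hat m_{4q}$ give $\|\Xi\|_q\le Cq^4V\eta$. By Lemma 5 and (10),
$$R^2-|S_0|^2-M_k\le2|\langle S_0,\bar Y\rangle|+|W_+-\mathbf E^*W_+|+C\Xi .$$
The right side has $L^q$ norm at most $Cq^4V\eta$. By Markov's inequality with $q=2\ell$, it is less than $C\ell^4V\eta$ with probability at least $1-\delta/2$.

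Let $G=A^TA$, so that $|S_0|^2=\varepsilon^TG\varepsilon$. The Hanson–Wright inequality [18] states that
$$P(|\varepsilon^TG\varepsilon-\operatorname{tr}G|>x)\le2\exp\big\{-C^{-1}\min(x^2/\|G\|_F^2,\ x/\|G\|)\big\}.$$
Hence $|S_0|^2\le T+C(V\sqrt\ell+\lambda_1\ell)$ with probability at least $1-\delta/2$. A union bound proves (b).

*(c)* We may assume $\eta\le1$. By (3), $\|\hat s^2-1\|_2\le C/\sqrt n$, so $P(\hat s^2<\frac12)\le C/n\le C\eta$. Let $\Upsilon=R^2/\hat s^2-M_k$ if $\hat s^2\ge\frac12$, and let $\Upsilon=|S_0|^2$ otherwise. In the first case, $R\ge\hat\epsilon_\delta$ is equivalent to $\Upsilon\ge Q_\delta$. By (a) and Cauchy–Schwarz,
$$\mathbf E\big|\Upsilon-|S_0|^2\big|\le CV\eta+2\big\||S_0|^2+M_k\big\|_2\|\hat s^2-1\|_2\le CV\eta .$$

It remains to compare $\varepsilon^TG\varepsilon$ with $g^TGg$, where $g\sim N(0,I_n)$. The latter has the law of $\sum_j\lambda_jg_j^2$. We follow the invariance argument of [19]. Let $G_i$ be the $i$th column of $G$. Since $G=\Pi G=G\Pi$, we have $G_{ii}^2\le h|G_i|^2$ and $|G_i|\le V\sqrt h$. So the diagonal part of either quadratic form is within $CV\sqrt h$ of $T$ in $L^2$.

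The off-diagonal part is affine in each coordinate. Its slope in coordinate $i$ is independent of that coordinate and has third absolute moment at most $C|G_i|^3$. Replace the coordinates of $\varepsilon$ by those of $g$ one at a time, and expand a smooth test function $\phi$ to second order. The first two moments match, and $\sum_i|G_i|^3\le V^3\sqrt h$. Altogether,
$$\big|\mathbf E\phi(\Upsilon/V)-\mathbf E\phi(g^TGg/V)\big|\le C\eta\big(\|\phi'\|_\infty+\|\phi'''\|_\infty\big).$$

The Carbery–Wright inequality [20] states that $P(|\mathsf q(g)|\le u\|\mathsf q(g)\|_2)\le C\sqrt u$ for every nonzero polynomial $\mathsf q$ of degree at most two. Since $g^TGg$ has variance $2V^2$, we get $P(|g^TGg-Q_\delta|\le uV)\le C\sqrt u$. Approximate the indicator of $[Q_\delta/V,\infty)$ from above and below by smooth steps of width $u\le1$. This gives
$$|P(R\ge\hat\epsilon_\delta)-\delta|\le C(\eta u^{-3}+\sqrt u).$$
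Choose $u=\eta^{2/7}$. With $\sigma$ in place of $\hat s$, take $\Upsilon=R^2-M_k$. ∎

**Proof of Theorem 2.** The argument uses a lattice obstruction, as in [10]. Here $\Sigma=I/m$, $T=p/m$, and $V=\sqrt p/m$. The hypotheses give $m\to\infty$ and $V\to\infty$.

Since $k^{-2/p}\le m^{-2}$ and $1-a\le1/m$, we have $M_k\le3T/m^2=o(V^2)$. Also $Q_\delta\le T+V\sqrt{2/\delta}$ by Chebyshev's inequality, $\hat s^2=1+O_P(n^{-1/2})$, and $T/\sqrt n\le V$. Hence $\hat\epsilon_\delta^2\le T+o_P(V^2)$. By (3) and Lemmas 5 and 6, $R^2\ge T+W_--O_P(V)$. It suffices to show that $\sqrt{W_-}\ge cV$ with probability tending to one, for some $c>0$.

The law $\mu$ is supported on $\mathcal L=\frac2m\mathbb Z^p$, and $\int|\langle v,x\rangle|\mu(dx)\le m^{-1/2}$. Therefore
$$\sqrt{W_-}\ge\frac1k\sum_i\operatorname{dist}(Y_i,\mathcal L)-m^{-1/2}-\frac1k\sum_i|\langle v,Y_i\rangle| .$$
The last term is $O_P(m^{-1/2})$, because $\hat\sigma\le1$. Cauchy–Schwarz and the inequality $1-\cos\pi x\le\pi\operatorname{dist}(x,2\mathbb Z)$ give
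$$\frac1k\sum_i\operatorname{dist}(Y_i,\mathcal L)\ge\frac V\pi\cdot\frac1{kp}\sum_{i,j}\big(1-\cos(\pi mY_{ij})\big).$$
Given $y$, the $kp$ summands are bounded and iid with mean $1-\operatorname{Re}z^m$, where $z=\int e^{\mathrm i\pi x}d\hat F_n(x)$.

Let $\bar\varepsilon_j$ be the mean error in group $j$. The residuals in that group are $\pm1-\bar\varepsilon_j$ and sum to zero, so $z=-\frac1p\sum_je^{-\mathrm i\pi\bar\varepsilon_j}$. This variable has mean $-\cos^m(\pi/m)$ and standard deviation at most $p^{-1/2}=o(1/m)$. Hence $|z|=1-\pi^2/(2m)+o_P(1/m)$, and $|z|^m\to e^{-\pi^2/2}$ in probability. We conclude that
$$\sqrt{W_-}\ge\frac V\pi\big(1-e^{-\pi^2/2}-o_P(1)\big),$$
which completes the proof. ∎
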